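\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mfc}{\textsc{MF-Crawl}}
\newcommand{\agec}{\textsc{Age-Crawl}}
\newcommand{\mfp}{\textsc{MF-Periodic}}

\title{Merit-Based Exposure and the Minimax Regret of Learning to Crawl}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A web crawler must keep its copies of pages fresh on a limited budget, and it learns how often a page changes from only one bit per crawl. Upadhyay et al.\ (2020) gave a policy with regret $O(\sqrt T)$ against the best Poisson crawling rates. They asked whether this is tight for phased policies, which may revise their rates every $H$ time units. We show that it is not, and we determine the correct rates. The minimax regret is $\min\{H^2,\sqrt T\}$ up to one logarithmic factor, so it is polylogarithmic for phases of logarithmic length. If each phase is scored by its steady state, the minimax regret is $\Theta(\min\{H^{4/7}T^{3/7},\sqrt T\})$. If both the learner and the benchmark may use arbitrary schedules, it is $\Theta((T/\ln^2T)^{2/3})$ for three or more pages. Two of our policies resemble those for fair restless bandits: each page receives exposure according to a merit defined by its steady state, and this exposure supplies the data for learning.
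\end{abstract}

\section{Introduction}
\emph{Restless bandits} model the allocation of scarce attention among processes that keep evolving when nobody attends to them. \emph{Web crawling} is a basic example. A search engine stores a copy of each page, the copy goes stale when the page changes, and a crawl makes it fresh again. Each page is thus a two-state arm, and bandwidth limits the number of pulls.

In the \emph{offline setting} the change rates are known. Cho and Garcia-Molina~\cite{cho} found the best periodic schedule, and Azar et al.~\cite{azar} found the best randomized one. Both solutions give no crawls at all to pages that change too quickly for their popularity. In the \emph{online setting} the rates are unknown, and a crawl reveals only whether the page has changed since the previous crawl. A neglected page has almost always changed, so its crawls say very little about its rate.

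Upadhyay et al.~\cite{upadhyay} formulated the online problem and proved that explore-then-commit has regret $O(\sqrt T)$ against the best Poisson rates. They identified \emph{phased} policies as the natural class of learners and left open whether $\sqrt T$ is tight for this class. They also noted that their analysis deteriorates for periodic schedules, whose utility is not strongly concave. To our knowledge, neither a better upper bound nor a minimax lower bound has been proved for their problem.

We resolve both issues, and describe two of our policies in the language of Sood, Jain and Gujar~\cite{sood}, who studied fairness in restless bandits. They derive the merit of an arm from its steady state under random pulling, and they pull arms in proportion to a positive function of the estimated merit. Positivity makes the policy collect its own data, so a bound on the merit error turns into a regret bound. We observe that optimal crawling is also a merit-based allocation, but with a merit function that vanishes below an unknown price. Our task is to restore positivity as cheaply as possible.

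The following intuition explains the exponent $3/7$. Crawling a page at rate $x$, when its merit is $\epsilon$ below the price, costs about $\epsilon x+x^2$ per unit time at steady state. A bit is informative only if two crawls fall close together, which happens at rate about $x^2$. Each informative bit therefore has constant cost. Classifying the page takes $\epsilon^{-2}$ such bits and misclassifying it costs $T\epsilon^2$, which suggests regret $\sqrt T$. However, a phased policy can crawl at rate $\epsilon$ until a crawl lands just before a phase boundary, and then follow up at rate $\sqrt\epsilon$. The cost per bit drops to $H\sqrt\epsilon$, and the balance moves to $H^{4/7}T^{3/7}$.

For a fixed number of pages and a fixed budget, our contributions are:
\begin{itemize}
\item For the regret defined in~\cite{upadhyay}, the minimax rate over policies with phase length $H$ is $\min\{H^2,\sqrt T\}$, up to a factor $\ln T$.
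\item When each phase is scored by its steady state, which is the approximation used in~\cite{upadhyay}, the minimax rate is $\Theta(\min\{H^{4/7}T^{3/7},\sqrt T\})$. So their question has a negative answer under both readings.
\item For arbitrary schedules and at least three pages, the minimax regret against the optimal schedule is $\Theta((T/\ln^2T)^{2/3})$. No algorithm can extend the $\sqrt T$ guarantee to this benchmark.
\end{itemize}

Section 2 reviews earlier work and Section 3 states the model. Section 4 describes the policies. Section 5 proves the upper bounds and then the lower bounds.

\section{Related Work}
\subsection{Web Crawling}
The closest work is~\cite{upadhyay}. We use its model and its moment estimator, and we refine its quadratic bound on the loss of estimated rates. Avrachenkov et al.~\cite{avrachenkov} study online estimators of change rates. Kolobov et al.~\cite{kolobov19} learn schedules for a harmonic staleness objective, under which no page is abandoned. Kolobov, Bubeck and Zimmert~\cite{kolobov20} prove an $O(T^{2/3})$ bound for cache synchronization with adversarial costs and a different kind of feedback.

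\subsection{Restless Bandits}
Ortner et al.~\cite{ortner} obtain $\tilde O(\sqrt T)$ regret for restless Markov bandits, and Wang et al.~\cite{restlessucb} obtain $\tilde O(T^{2/3})$ with a cheaper algorithm. In those models a pull observes an arm without changing its dynamics. A crawl resets the arm, and the information it gives decays exponentially with the time since the last crawl.

\subsection{Merit-Based Exposure}
Wang et al.~\cite{fairx} introduced exposure proportional to merit in stochastic bandits. Herlihy et al.~\cite{herlihy} evaluate restless arms by their steady state under random pulls. Sood et al.~\cite{sood} combine the two in an online algorithm. They observe all states and bound the distance to the fair policy, and they do not study lost utility. The merit function in our first algorithm is the inverse-gap weighting of Abe and Long~\cite{abe}; see also~\cite{foster}. Its round-by-round analysis follows the pattern of Simchi-Levi and Xu~\cite{falcon}. Our lower bounds use the standard two-point method~\cite{lattimore}, with new inequalities that charge information to regret.

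\section{Preliminaries}
There are $N\ge2$ pages and a budget of $K>0$ crawls per unit time. The pages change according to independent Poisson processes with unknown rates $\xi_i\in[a,b]$, where $0<a<b$ are known. Page $i$ has a known request rate, or weight, $\zeta_i\in[0,1]$. We normalize so that $\max_i\zeta_i=1$.

The cache starts empty. A crawl refreshes a page and reports whether it has changed since its previous crawl. The first crawl of a page reports nothing. Let $A_i(t)$ be the time since page $i$ was last crawled, with $A_i(t)=\infty$ before its first crawl. Given the observations up to time $t$, the page is fresh with probability $y_i(t)=e^{-\xi_iA_i(t)}$. The \emph{utility} of a policy over a known horizon $T\ge3$ is
\[
U=\sum_{i}\zeta_i\,\E\int_0^Ty_i(t)\,dt .
\]
This is the utility of~\cite{upadhyay} without their factor $1/N$. Throughout, $c$ and $C$ are positive constants that depend only on $N,K,a,b$ and may change from line to line. We write $L=a^{-2}$ and $\bar\xi=(a+b)/2$.

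Suppose page $i$ is crawled at Poisson rate $\rho$ from time $t$ on. Conditioning on its last crawl shows that, for every $\alpha>0$,
\begin{equation}\label{eq:age}
\E\big[e^{-\alpha A_i(t+s)}\mid\text{history at }t\big]
=\frac{\rho}{\rho+\alpha}+\Big(e^{-\alpha A_i(t)}-\frac{\rho}{\rho+\alpha}\Big)e^{-(\rho+\alpha)s}.
\end{equation}
Its steady-state utility per unit time is therefore $f_i(\rho)=\zeta_i\rho/(\rho+\xi_i)$. Let $\Pi=\{\rho\in[0,\infty)^N:\sum_i\rho_i=K\}$ and $F(\rho)=\sum_if_i(\rho_i)$. Let $\rho^*$ maximize $F$ on $\Pi$, and put $\gap(\rho)=F(\rho^*)-F(\rho)$.

\subsection{Policies and regret}
Let $1\le H\le\sqrt T$, with $T/H$ an integer. An \emph{$H$-phased policy} chooses $\rho^k\in\Pi$ at time $t_k=(k-1)H$, using its history and private randomness. During $[t_k,t_{k+1})$ it crawls the pages by independent Poisson processes with rates $\rho^k$. The phase length proposed in~\cite{upadhyay} is $a^{-1}\ln(2\sum_i\zeta_i/\varepsilon)$ for a tolerance $\varepsilon$, which is $\Theta(\ln T)$ when $\varepsilon=1/T$. The \emph{exact regret} and the \emph{steady-state regret} are
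\[
ER^T=\max_{\rho\in\Pi}U(\rho)-U,\qquad SR^T=H\sum_k\E\gap(\rho^k),
\]
where $U(\rho)$ is the utility of using the rates $\rho$ throughout. The first is the regret defined in~\cite{upadhyay}, and the second results from their steady-state approximation. The two can be far apart, because every phase begins with a transient.

A \emph{general policy} chooses its crawl times adaptively in any way, subject to making at most $KT$ crawls in $[0,T]$. Its \emph{optimal-schedule regret} is $OR^T=U^{\rm opt}-U$. Here $U^{\rm opt}$ is the supremum of the utility over general policies that know $\xi$.

\section{Methodology}
\subsection{Defining the merit}
We define the \emph{merit} of page $i$ as its steady-state gain per crawl when it is rarely crawled:
\[
\mu_i=f_i'(0)=\zeta_i/\xi_i .
\]
The same quantity governs general policies. Suppose page $i$ is crawled $M_i$ times, and let $w_{i,l}$ be the time from its $l$-th crawl to the next one, or to $T$ for the last crawl. Then
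\begin{equation}\label{eq:general}
U=\E\sum_i\mu_i\sum_{l=1}^{M_i}\big(1-e^{-\xi_iw_{i,l}}\big).
\end{equation}
Define $\phi_i(\rho)=\mu_i\rho(1-e^{-\xi_i/\rho})$, with $\phi_i(0)=0$, and $\Phi(\rho)=\sum_i\phi_i(\rho_i)$. By Jensen's inequality, the term of page $i$ in~\eqref{eq:general} is at most $T\phi_i(M_i/T)$. Conversely, crawling page $i$ at times $1/\rho,2/\rho,\dots$ within an interval of length $t$ uses at most $t\rho$ crawls and earns at least $t\phi_i(\rho)-2/a$. Hence
\begin{equation}\label{eq:opt}
\big|U^{\rm opt}-T\max_{\Pi}\Phi\big|\le C .
\end{equation}

We call $(f_i)$ the \emph{Poisson model} and $(\phi_i)$ the \emph{periodic model}. With $x=\xi_i/\rho$, we have
\[
f_i'=\frac{\zeta_i\xi_i}{(\rho+\xi_i)^2},\quad
f_i''=-\frac{2\zeta_i\xi_i}{(\rho+\xi_i)^3},\quad
\phi_i'=\mu_i\big(1-(1+x)e^{-x}\big),\quad
\phi_i''=-\frac{\zeta_i\xi_i}{\rho^3}e^{-x}.
\]
Also $\partial_{\xi_i}\phi_i'=-\zeta_i\xi_i^{-2}(1-(1+x+x^2)e^{-x})$. So the following facts hold for $f_i$, and equally with $\phi_i$ in its place:
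\begin{equation}\label{eq:smooth}
f_i'(0)=\mu_i,\qquad |\partial_{\xi_i}f_i'|\le L\zeta_i,\qquad 0\le-f_i''\le C .
\end{equation}
We use the symbols $\rho^*$ and $\gap$, and those introduced next, in both models.

Define the \emph{price} $\lambda=\max_if_i'(\rho_i^*)$ and the \emph{deficits} $\Delta_i=(\lambda-\mu_i)_+$. Since some page has weight one, $c\le\lambda\le1/a$. The optimality conditions are
\begin{equation}\label{eq:kkt}
f_i'(\rho_i^*)=\lambda-\Delta_i,\qquad \Delta_i\rho_i^*=0 .
\end{equation}
Taylor's formula then gives, for $\rho\in\Pi$,
\begin{equation}\label{eq:taylor}
\gap(\rho)=\sum_i\Big[\Delta_i\rho_i+\int_{\rho_i^*}^{\rho_i}(\rho_i-r)\big(-f_i''(r)\big)\,dr\Big].
\end{equation}
In the Poisson model $-f_i''\ge c\zeta_i$ on $[0,K]$, so in that model
\begin{equation}\label{eq:strong}
\gap(\rho)\ge\sum_i\big[\Delta_i\rho_i+c\zeta_i(\rho_i-\rho_i^*)^2\big].
\end{equation}
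Solving~\eqref{eq:kkt} in the Poisson model gives $\rho_i^*/\xi_i=(\sqrt{\mu_i/\lambda}-1)_+$. The optimal number of crawls per change is thus a non-decreasing function of merit. Unlike the merit functions of~\cite{sood}, it is zero below the price.

\subsection{Learning the change rates}
A \emph{test} of page $i$ either fails or selects two crawls of that page at a distance $w\in[1/3,2]$. The crawl times and the selection are independent of the changes that occur during the test. The reported bits tell us whether the page stayed unchanged between the two crawls. Let $o$ be the indicator of this event, so that $\E[o\mid w]=e^{-\xi_iw}$. Following~\cite{upadhyay}, we let $\hat\xi_i$ be any minimizer over $z\in[a,b]$ of $|\Psi_i(z)|$, where
\[
\Psi_i(z)=\sum_{\text{successful tests}}\big(e^{-zw}-o\big).
\]

Hats denote quantities computed from $\hat\xi$. In particular, $\hat\rho$ is the optimal rate vector for $\hat\xi$, with price $\hat\lambda$ and deficits $\hat\Delta_i$. The index $j$ always denotes a page with the largest $\hat\rho_j$, so $\hat\rho_j\ge K/N$. For $0\le x\le K/N$, let $\hat\rho[i,x]$ be $\hat\rho$ with rate $x$ moved from page $j$ to page $i$. Thus $\hat\rho[j,x]=\hat\rho$, and page $i$ always has rate at least $x$ under $\hat\rho[i,x]$. We use two kinds of test.

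\emph{Uniform exploration.} Every page is crawled at Poisson rate $K/N$, and each unit interval is a test of each page. The test succeeds if the page is crawled in both the first and the last third of the interval. It then selects the first and last crawls. The success probability is a positive constant.

\emph{Trials.} For $\epsilon\le\min\{1,K/N\}^2$, an $\epsilon$-trial of page $i$ takes two phases. The first phase uses $\hat\rho[i,\epsilon]$. In it we mark crawls of page $i$ independently at random, so that marked crawls have rate exactly $\epsilon$. The trial is \emph{triggered} if a marked crawl falls in the last time unit of this phase. The second phase uses $\hat\rho[i,\sqrt\epsilon]$ if the trial is triggered, and $\hat\rho$ otherwise. A triggered trial succeeds if page $i$ is crawled between times $1/2$ and $1$ of the second phase. It then selects the last marked crawl and the first crawl in that window. Consequently,
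\begin{equation}\label{eq:trial}
\Prob(\text{triggered})\le\epsilon,\qquad
\Prob(\text{success})\ge(1-e^{-\epsilon})(1-e^{-\sqrt\epsilon/2})\ge c\,\epsilon^{3/2}.
\end{equation}

\subsection{\mfc}
Algorithm~\ref{algo} is our policy for steady-state regret. In each round it divides its trials among the pages in proportion to a positive, non-decreasing function of estimated merit. Each phased policy below is cut off when time $T$ is reached.

\begin{algorithm}[ht]
\caption{\mfc}\label{algo}
\KwData{Weights $\zeta$, budget $K$, range $[a,b]$, phase length $H$, horizon $T$}
$\epsilon\gets\min\{1,K/N\}^2$ and $\hat\xi\gets(a,\dots,a)$\;
\While{$\epsilon>(H/T)^{2/7}$}{
Compute $\hat\rho,\hat\lambda,\hat\mu$ from $\hat\xi$, and set $g(\mu)=1/\big(\epsilon+(\hat\lambda-\mu)_+\big)$\;
\For{$i=1$ \KwTo $N$}{Run $m_i=\lceil\epsilon^{-5/2}g(\hat\mu_i)\rceil$ $\epsilon$-trials of page $i$\;}
Recompute $\hat\xi$ from the trials of this round only\;
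$\epsilon\gets\epsilon/2$\;
}
Use the rates $\hat\rho$ of the latest $\hat\xi$ in all remaining phases\;
\end{algorithm}

\subsection{Policies for the other two regrets}
\emph{\agec} is an $H$-phased policy for exact regret. It uses constants $s,S,\theta,\eta,C_0$, which are fixed in the proof of Theorem~\ref{thm:er}.
\begin{enumerate}
\item Explore uniformly for $\lceil C_0H\ln T\rceil$ phases and compute $\hat\xi$.
\item If $\hat\Delta_i>2\eta/H$ for all $i\ne j$, use $\hat\rho$ in all remaining phases.
\item Otherwise fix $i\ne j$ with $\hat\Delta_i\le2\eta/H$. In each remaining phase $k$, use $\hat\rho[i,\theta/H]$ on the event $B_k=\{A_j(t_k)\le s,\ A_i(t_k)\ge S\}$, and use $\hat\rho$ off this event.
\end{enumerate}

\emph{\mfp} is a general policy. It crawls periodically in three stages and does all its computations in the periodic model. From the bits of consecutive crawls at distance $w$, it estimates a rate by $-w^{-1}\ln\bar o$ clipped to $[a,b]$, where $\bar o$ is the fraction of bits reporting no change. Put
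\[
\Lambda=\ln T,\qquad R_T=(T/\Lambda^2)^{2/3},\qquad\omega=T^{-1/5}.
\]
\begin{enumerate}
\item For time $\sqrt T$, use rate $K/N$ for every page. Denote the resulting estimates by $\tilde\xi,\tilde\rho,\tilde\Delta$, and let $I=\{i:\tilde\Delta_i\le5\omega\}$.
\item For time $T_2=R_TT^{1/8}\Lambda$, use rate $\sigma_i=\max\{\tilde\rho_i,8\tilde\xi_i/\Lambda\}$ for $i\in I$, and $\sigma_i=\tilde\rho_i=0$ for $i\notin I$. Estimate $\hat\xi_i$ from this stage for $i\in I$, and keep $\hat\xi_i=\tilde\xi_i$ otherwise.
\item For the remaining time $T_3$, use $\hat\rho$ with the rate of page $j$ lowered by $\nu=T_2(\sum_i\sigma_i-K)/T_3$.
\end{enumerate}
Stage 2 places a floor of $8/\Lambda$ crawls per change under every page whose merit might reach the price. Stage 3 repays the extra crawls. For large $T$ we have $T_3\ge T/2$ and $0\le\nu\le CR_TT^{-7/8}\le K/N$. The policy is then well defined and makes at most $KT$ crawls.

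\section{Theoretical Results}
We first show that exposure yields accurate estimates.

\begin{lem}\label{lem:est}
(a) Suppose $\hat\xi_i$ is computed from $m$ tests, each of which succeeds with probability at least $q$ given the past. Then $\Prob(|\hat\xi_i-\xi_i|>x)\le2e^{-cmqx^2}$ for all $x>0$.

(b) Suppose $\hat\xi_i$ is computed from crawls with period $w$ over a time $t\ge4w$. Then, for $0<x\le1/w$,
\[
\Prob(|\hat\xi_i-\xi_i|>x)\le2\exp\big(-c\,t\,we^{-\xi_iw}x^2\big).
\]
\end{lem}
\begin{proof}
(a) The function $\Psi_i$ is either zero or strictly decreasing. So $\hat\xi_i>z:=\xi_i+x$ implies $z\le b$ and $\Psi_i(z)\ge0$. Given $w$, the term $D=e^{-zw}-o$ of a successful test lies in an interval of length one. Its mean is at most $-c_1x$, where $c_1=e^{-2b}/3$. Hoeffding's lemma gives $\E[e^{4c_1xD}\mid w]\le e^{-2c_1^2x^2}$.

Set $D=0$ for a failed test. Given the past, each test satisfies
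\[
\E e^{4c_1xD}\le1-q\big(1-e^{-2c_1^2x^2}\big)\le e^{-cqx^2}.
\]
Markov's inequality gives $\Prob(\Psi_i(z)\ge0)\le e^{-cmqx^2}$. The other tail is symmetric.

(b) There are at least $t/(2w)$ independent bits, each with mean $p=e^{-\xi_iw}$. An error above $x$ implies $|\ln(\bar o/p)|>xw$, and hence $|\bar o/p-1|>xw/2$. Apply the multiplicative Chernoff bound.
\end{proof}

Next we relate estimation errors to lost utility. The important feature is that an error on a page below the price counts only to the extent that it exceeds half the deficit.

\begin{lem}\label{lem:sens}
For $\hat\xi\in[a,b]^N$, let $d_i=L|\hat\xi_i-\xi_i|$ and $X=\max_i(d_i-\Delta_i/2)_+$. In both models:
\begin{enumerate}
\item[(a)] $|\hat\lambda-\lambda|\le X$, \quad $|\hat\Delta_i-\Delta_i|\le X+d_i$, \quad and \quad $d_i\le3X+\hat\Delta_i$.
\item[(b)] $\gap(\hat\rho)\le\sum_i\zeta_id_i|\hat\rho_i-\rho_i^*|$.
\end{enumerate}
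In the Poisson model we also have:
\begin{enumerate}
\item[(c)] $\gap(\hat\rho)\le CX^2$, \quad and \quad $\gap(\hat\rho[i,x])\le\gap(\hat\rho)+x(2\hat\Delta_i+6X)+Cx^2$.
\end{enumerate}
\end{lem}
\begin{proof}
By~\eqref{eq:smooth}, $|\hat f_i'-f_i'|\le\zeta_id_i\le d_i$ everywhere.

(a) Both $\hat\rho$ and $\rho^*$ sum to $K$, so some $i$ has $\hat\rho_i>0$ and $\hat\rho_i\ge\rho_i^*$. By~\eqref{eq:kkt},
\[
\hat\lambda=\hat f_i'(\hat\rho_i)\le\hat f_i'(\rho_i^*)\le\lambda-\Delta_i+d_i\le\lambda+X .
\]
Likewise, some $i$ has $\rho_i^*>0$ and $\rho_i^*\ge\hat\rho_i$. For this page $\Delta_i=0$, so $\hat\lambda\ge\hat f_i'(\rho_i^*)\ge\lambda-d_i\ge\lambda-X$. The second claim follows because $|\hat\mu_i-\mu_i|\le d_i$. The third follows by rearranging
\[
d_i\le X+\Delta_i/2\le X+(\hat\Delta_i+X+d_i)/2 .
\]

(b) Since $\hat\rho$ maximizes $\hat F$, we have $\gap(\hat\rho)\le(F-\hat F)(\rho^*)-(F-\hat F)(\hat\rho)$. Integrate the bound on $|\hat f_i'-f_i'|$.

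(c) If $\hat\rho_i\ne\rho_i^*$, then $\Delta_i=0$ or $\hat\Delta_i=0$. In either case $d_i\le3X$. Part (b), Cauchy--Schwarz and~\eqref{eq:strong} give $\gap(\hat\rho)\le CX\sqrt{\gap(\hat\rho)}$, which is the first claim. For the second,
\[
f_j'(\hat\rho_j)-f_i'(\hat\rho_i)\le(\hat\lambda+d_j)-(\hat\lambda-\hat\Delta_i-d_i)\le2\hat\Delta_i+6X,
\]
and the second derivatives are bounded.
\end{proof}

\subsection{Upper bounds}
\begin{thm}\label{thm:sr}
On every instance, \mfc\ has $SR^T\le CH^{4/7}T^{3/7}$.
\end{thm}
\begin{proof}
Since $\gap\ge0$, we may let every round run to completion and charge the final estimate for a further time $T$.

We first control the errors. Consider a round with parameter $\epsilon$, and condition on its past. Let $X$ belong to the estimate that the round uses, and let $d_i',X'$ belong to the estimate that it produces. Put $\delta_i=\epsilon+\hat\Delta_i=1/g(\hat\mu_i)$. By Lemma~\ref{lem:sens}(a),
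\[
\delta_i\le\epsilon+2X+\tfrac32\Delta_i .
\]
By~\eqref{eq:trial}, Lemma~\ref{lem:est}(a) applies with $m_iq\ge c/(\epsilon\delta_i)$. Hence $d_i'=Z_i\sqrt{\epsilon\delta_i}$ for a variable $Z_i\ge0$ with $\E Z_i^4\le C$. The AM--GM inequality gives $d_i'\le\delta_i/8+2\epsilon Z_i^2$, and so
\[
X'\le X/4+\epsilon/8+2\epsilon\max_iZ_i^2 .
\]
Take unconditional $L^2$ norms and divide by the next parameter $\epsilon/2$:
\[
\frac{\|X'\|_2}{\epsilon/2}\le\frac12\cdot\frac{\|X\|_2}{\epsilon}+C .
\]
The initial ratio is at most a constant. By induction, $\E X^2\le C\epsilon^2$ in every round and after the last one.

We now add up the regret. By Lemma~\ref{lem:sens}(c) and~\eqref{eq:trial}, the conditional expected regret of one trial of page $i$ is at most
\[
CHX^2+H\big[\epsilon(2\hat\Delta_i+6X)+C\epsilon^2\big]+\epsilon H\big[\sqrt\epsilon(2\hat\Delta_i+6X)+C\epsilon\big]
\le CH\big(X^2+\epsilon X+\epsilon\delta_i\big).
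\]
Since $\epsilon\le\delta_i\le C$, we have $m_i\le C\epsilon^{-5/2}/\delta_i$. The expected regret of the round is therefore at most
\[
CH\epsilon^{-3/2}\,\E(1+X/\epsilon)^2\le CH\epsilon^{-3/2}.
\]
These bounds form a geometric series over values $\epsilon>(H/T)^{2/7}$, whose sum is at most $CH(T/H)^{3/7}$. The final estimate costs at most $CT\,\E X^2\le CT(H/T)^{4/7}$. Both terms have order $H^{4/7}T^{3/7}$.
\end{proof}

To treat exact regret we need to account for the transients. For an $H$-phased policy, define
\[
z_i^k=\Big(y_i(t_k)-\frac{\rho_i^k}{\rho_i^k+\xi_i}\Big)\big(1-e^{-(\rho_i^k+\xi_i)H}\big)\in[-1,1].
\]

\begin{lem}\label{lem:trans}
Condition on the history at time $t_{k_0}$, and let $\bar\rho\in\Pi$ be fixed under this conditioning. The utility earned from phase $k_0$ on differs by at most $N/a$ from $\E\sum_{k\ge k_0}[HF(\rho^k)+\tau_k]$, where
\[
\tau_k=\sum_i\zeta_iz_i^k\Big(\frac1{\rho_i^k+\xi_i}-\frac1{\bar\rho_i+\xi_i}\Big).
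\]
In particular, $|\max_\rho U(\rho)-TF(\rho^*)|\le C$, and
\begin{equation}\label{eq:ersr}
|ER^T-SR^T|\le L\,\E\sum_k\|\rho^k-\rho^*\|_1+C .
\end{equation}
\end{lem}
\begin{proof}
Integrate~\eqref{eq:age} with $\alpha=\xi_i$. The conditional expected utility of phase $k$ is
\[
HF(\rho^k)+\sum_i\frac{\zeta_iz_i^k}{\rho_i^k+\xi_i}=HF(\rho^k)+\tau_k+\sum_i\frac{\zeta_iz_i^k}{\bar\rho_i+\xi_i}.
\]
By~\eqref{eq:age} again, $z_i^k$ is the conditional expectation of $y_i(t_k)-y_i(t_{k+1})$. So $\sum_{k\ge k_0}\E z_i^k$ telescopes to a number in $[-1,1]$, which proves the first claim. Applying it to a constant policy $\rho$ with $\bar\rho=\rho$ gives the second. Applying it with $\bar\rho=\rho^*$, where $|\tau_k|\le L\|\rho^k-\rho^*\|_1$, gives~\eqref{eq:ersr}.
\end{proof}

The sum in~\eqref{eq:ersr} is, up to the factor $K$, the fairness regret of~\cite{fairx,sood} with target $\rho^*/K$. The next theorem shows that \agec\ collects enough from the transients to pay for its estimation error.

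\begin{thm}\label{thm:er}
With suitable constants, \agec\ has $ER^T\le CH^2\ln T$ on every instance. There is also an $H$-phased policy with $\max\{ER^T,SR^T\}\le C\sqrt T$ on every instance.
\end{thm}
\begin{proof}
The second statement is the bound of~\cite{upadhyay}, with Poisson exploration in place of periodic exploration. Explore uniformly for $\lceil\sqrt T/H\rceil$ phases and then use $\hat\rho$. The exploration lasts at most $2\sqrt T$. Lemmas~\ref{lem:est}(a) and~\ref{lem:sens}(c) give $\E\gap(\hat\rho)\le C/\sqrt T$. This bounds $SR^T$, and Lemma~\ref{lem:trans} with $\bar\rho=\hat\rho$ bounds $ER^T$.

For \agec, we choose $s,S,\theta,\eta,C_0$ in this order, with $\eta\le\theta\le K/(2N)$. Given $\eta$, Lemma~\ref{lem:est}(a) lets us choose $C_0$ so that $\max_id_i\le\eta/H$ with probability at least $1-1/T$. The exploration and the complementary event cost at most $CH^2\ln T$ together. This also covers the case in which exploration lasts until $T$.

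Condition on an exploration history with $\max_id_i\le\eta/H$, so that $X\le\eta/H$. By Lemma~\ref{lem:trans} with $\bar\rho=\hat\rho$, it suffices to show that
\begin{equation}\label{eq:goal}
\E\sum_k\big[H\gap(\rho^k)-\tau_k\big]\le C,
\end{equation}
where the sum runs over the remaining phases.

In step 2, Lemma~\ref{lem:sens}(a) gives $\Delta_i>0$ for all $i\ne j$. Then $\hat\rho$ and $\rho^*$ both give the whole budget to page $j$, and every term of~\eqref{eq:goal} is zero.

In step 3, write $x=\theta/H$ and take $s=\min\{1,a/(2b(K+a))\}$. On $B_k$,
\[
y_j(t_k)-\frac{\rho_j^k}{\rho_j^k+\xi_j}\ge1-bs-\frac K{K+a}\ge\frac a{2(K+a)} .
\]
Since $H\ge1$, this gives $z_j^k\ge c$. Also $\zeta_j=\hat\mu_j\hat\xi_j\ge\hat\lambda a\ge c$. So page $j$ contributes at least $2c_2x$ to $\tau_k$, for a constant $c_2>0$ that does not depend on $S,\theta,\eta$.

On $B_k$ we also have $z_i^k\le e^{-aS}$, so page $i$ contributes at least $-Le^{-aS}x$. Choose $S\ge1$ with $Le^{-aS}\le c_2$. Then $\tau_k\ge c_2\theta/H$ on $B_k$, while $\tau_k=0$ off $B_k$.

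By Lemma~\ref{lem:sens}(c), moving rate $x$ increases $H\gap$ by at most $(10\eta\theta+C\theta^2)/H\le C\theta^2/H$. Choose $\theta$ so that this is at most $c_2\theta/(2H)$. Since $H\gap(\hat\rho)\le C_3\eta^2/H$ for a constant $C_3$, we obtain
\begin{equation}\label{eq:perphase}
H\gap(\rho^k)-\tau_k\le\frac1H\Big(C_3\eta^2-\frac{c_2\theta}2\mathbf 1_{B_k}\Big).
\end{equation}
Page $i$ always has rate at most $K$, and page $j$ always has rate at least $K/(2N)$. Suppose $t_k$ is at least $S$ after the end of exploration. Conditioning successively at the phase boundaries and at time $t_k-s$ gives
\[
\Prob(B_k)\ge p_0:=e^{-KS}\big(1-e^{-Ks/(2N)}\big).
\]
Choose $\eta$ with $C_3\eta^2\le p_0c_2\theta/2$. Then~\eqref{eq:perphase} has non-positive expectation in all but at most $S+1$ phases, which proves~\eqref{eq:goal}.
\end{proof}

For general policies, explore-then-commit and Lemma~\ref{lem:sens}(b) give $O(T^{2/3})$ at once. The floor in \mfp\ improves this to the optimal order.

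\begin{thm}\label{thm:or}
For $T\ge C$, \mfp\ has $OR^T\le C(T/\ln^2T)^{2/3}$ on every instance.
\end{thm}
\begin{proof}
We work in the periodic model. Define
\[
J(\rho)=\Phi(\rho^*)-\Phi(\rho)+\lambda\Big(\sum_i\rho_i-K\Big).
\]
The total rate of the policy averages to exactly $K$ over $[0,T]$. By~\eqref{eq:opt} and the bound for periodic crawling that precedes it, $OR^T$ is at most $C$ plus the expected time integral of $J$. Since $|J|\le C$ at all rates used, stage 1 costs $C\sqrt T$, and any event of probability $1/T$ costs $C$.

\emph{Estimation.} By Lemma~\ref{lem:est}(b), $L|\tilde\xi_i-\xi_i|\le\omega$ for all $i$, except with probability $2Ne^{-cT^{1/10}}$. Condition on such an outcome of stage 1. Since $\omega\Lambda$ is bounded,
\begin{equation}\label{eq:floor}
cT^{-1/8}\le\exp\big(-\xi_i\Lambda/(8\tilde\xi_i)\big)\le CT^{-1/8}.
\end{equation}
For $i\in I$, the period $w=1/\sigma_i$ lies in $[1/K,\Lambda/(8\tilde\xi_i)]$. The function $we^{-\xi_iw}$ is log-concave, so its minimum on this interval is at an endpoint and is at least $c\Lambda T^{-1/8}$. Let $d_i=L|\hat\xi_i-\xi_i|$. Lemma~\ref{lem:est}(b) gives
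\[
\Prob(d_i>x)\le2\exp(-cR_T\Lambda^2x^2)\qquad(i\in I,\ 0<x\le\omega).
\]
So the event $\mathcal E=\{\max_id_i\le\omega\}$ has probability at least $1-1/T$, and
\begin{equation}\label{eq:second}
\E\big[d_i^2\mathbf 1_{\mathcal E}\big]\le\frac C{R_T\Lambda^2}\qquad(i\in I).
\end{equation}
By Lemma~\ref{lem:sens}(a), $|\tilde\Delta_i-\Delta_i|\le2\omega$, and on $\mathcal E$ also $|\hat\Delta_i-\Delta_i|\le2\omega$. Hence $\Delta_i\le7\omega$ for $i\in I$. On $\mathcal E$, every $i\notin I$ has $\Delta_i>0$ and $\hat\Delta_i>0$, so $\rho_i^*=\hat\rho_i=0$.

\emph{Stage 2.} Lemma~\ref{lem:sens}(b) gives $J(\tilde\rho)\le2K\omega$. Suppose page $i$ is raised from $\tilde\rho_i$ to the floor $\sigma_i=8\tilde\xi_i/\Lambda$. Because $\phi_i(\tilde\rho_i)\le\mu_i\tilde\rho_i$, this increases $J$ by at most
\[
(\lambda-\mu_i)(\sigma_i-\tilde\rho_i)+\mu_i\sigma_ie^{-\xi_i/\sigma_i}\le C\omega+CT^{-1/8}/\Lambda,
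\]
where we used~\eqref{eq:floor}. As $\omega\le CT^{-1/8}/\Lambda$, the stage costs $T_2J(\sigma)\le CR_T$.

\emph{Stage 3.} Work on $\mathcal E$. We have $\phi_j'(\hat\rho_j)\le\hat\lambda+\omega\le\lambda+2\omega$. So lowering the rate of page $j$ increases $J$ by at most $2\omega\nu+C\nu^2$. Since $\nu\le CR_TT^{-7/8}\le C\omega$, this costs at most $CT\omega\nu\le CR_T$ in total.

It remains to bound $J(\hat\rho)=\gap(\hat\rho)$. Put $\gamma=8b/\Lambda$ and $h_i=(|\hat\rho_i-\rho_i^*|-\gamma)_+$. On $[\gamma,K]$ we have $-\phi_i''\ge c\zeta_iT^{-1/8}$. The interval between $\rho_i^*$ and $\hat\rho_i$ meets $[\gamma,K]$ in a set of length at least $h_i$. Thus~\eqref{eq:taylor} gives
\[
\gap(\hat\rho)\ge cT^{-1/8}\sum_i\zeta_ih_i^2 .
\]
Lemma~\ref{lem:sens}(b) and the AM--GM inequality now yield
\[
\gap(\hat\rho)\le\sum_{i\in I}\zeta_id_i(\gamma+h_i)\le\gamma\sum_{i\in I}d_i+CT^{1/8}\sum_{i\in I}d_i^2+\tfrac12\gap(\hat\rho).
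\]
By~\eqref{eq:second} and the identity $T/\Lambda^2=R_T^{3/2}$,
\[
T\,\E\big[\gap(\hat\rho)\mathbf 1_{\mathcal E}\big]\le\frac{CT}{\Lambda^2\sqrt{R_T}}+\frac{CT^{9/8}}{\Lambda^2R_T}\le CR_T. \qedhere
\]
\end{proof}

\subsection{Lower bounds}
Both lower bounds start from the fact that a bit is informative only when the previous crawl was recent. For a fixed policy, we identify an instance with the law of the history that it generates.

\begin{lem}\label{lem:kl}
Let instances $P$ and $Q$ have the same weights and change rates $\xi$ and $\xi'$, respectively. Put $h_i=|\xi_i-\xi_i'|$. Then
\[
\KL(P\|Q)\le C\sum_ih_i^2\,\E_P\sum_w(1+w)^2e^{-(\xi_i-h_i)w},
\]
where $w$ runs over the distances between consecutive crawls of page $i$.
\end{lem}
\begin{proof}
Given the past, the time and page of the next crawl have the same law under both instances. By the chain rule, $\KL(P\|Q)$ is the expected sum of the divergences between the laws of the reported bits. A bit at distance $w$ has means $p=e^{-\xi_iw}$ and $q=e^{-\xi_i'w}$, so its divergence is at most $(p-q)^2/(q(1-q))$. From $|p-q|\le h_iw\max\{p,q\}$ we get $(p-q)^2/q\le h_i^2w^2e^{-(\xi_i-h_i)w}$. Finally, $1/(1-q)\le1+1/(aw)$.
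\end{proof}

\begin{thm}\label{thm:lowphased}
There are weights $\zeta$ and a constant $H_0$, depending only on $N,K,a,b$, such that every $H$-phased policy satisfies
\[
\sup_\xi SR^T\ge c\min\{H^{4/7}T^{3/7},\sqrt T\},
\]
and, if $H\ge H_0$, also $\sup_\xi ER^T\ge c\min\{H^2,\sqrt T\}$.
\end{thm}
\begin{proof}
\emph{The instances.} Let $\zeta_1=1$, $\xi_1=b$ and $\zeta_2=\bar\xi f_1'(K)\in[c,1]$. Any further pages have weight zero and rate $b$. For $0<\epsilon\le\epsilon_0:=\min\{1,(b-a)/4\}$, let $\xi_2=\bar\xi+\epsilon$ under $P$ and $\xi_2=\bar\xi-\epsilon$ under $Q$.

Under $P$, page 1 receives the whole budget and $\Delta_2\ge c\epsilon$. Under $Q$, we have $f_2'(x)-f_1'(K-x)\ge c\epsilon-Cx$, so the optimal rate $u$ of page 2 satisfies $u\ge c\epsilon$.

Write $x_k=\rho_2^k$ and $v_k=\sum_{i>2}\rho_i^k$. By~\eqref{eq:strong},
\begin{equation}\label{eq:gaps}
\gap_P(\rho^k)\ge c(\epsilon x_k+x_k^2+v_k),\qquad \gap_Q(\rho^k)\ge c\big((x_k-u)^2+v_k\big).
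\end{equation}
Put $W=H\sum_k(\epsilon x_k+x_k^2)$ and $W'=H\sum_k(x_k-u)^2$. On every history, $W+W'\ge Tu^2/2$.

\emph{The cost of information.} Since $\bar\xi-\epsilon\ge a+(b-a)/4$, Lemma~\ref{lem:kl} gives
\[
\KL(P\|Q)\le C\epsilon^2\,\E_P\sum_we^{-aw}=C\epsilon^2\,\E_P\sum_kx_k\int_{t_k}^{t_{k+1}}e^{-aA_2(t)}\,dt .
\]
The equality holds because $x_k$ is the crawl intensity of page 2 in phase $k$. Let $Y_k=e^{-aA_2(t_k)}$. By~\eqref{eq:age} with $\alpha=a$, the integral has conditional expectation at most $(Hx_k+Y_k)/a$.

By~\eqref{eq:age} with $\alpha=2a$, we have $\E_PY_{k+1}^2\le\E_Px_k/(2a)+e^{-2a}\E_PY_k^2$. As $Y_1=0$, summing gives $\sum_k\E_PY_k^2\le C\sum_k\E_Px_k$. Using $2x_kY_k\le\epsilon^{-1/2}(x_k^2+\epsilon Y_k^2)$, we conclude that
\begin{equation}\label{eq:infocost}
\KL(P\|Q)\le C\epsilon^2\,\E_P\sum_k\big(Hx_k^2+x_kY_k\big)\le C\epsilon^2\Big(1+\frac1{H\sqrt\epsilon}\Big)\E_PW .
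\end{equation}

\emph{A dichotomy.} Let $\Gamma=\min\{T\epsilon^2,\epsilon^{-2},H\epsilon^{-3/2}\}$. Suppose $\E_PW\le c_4\Gamma$ for a sufficiently small constant $c_4$. Then $\KL(P\|Q)\le1/8$ by~\eqref{eq:infocost}, and $P(W\ge Tu^2/4)\le1/4$ by Markov's inequality. Pinsker's inequality gives $Q(W<Tu^2/4)\ge1/2$, so $\E_QW'\ge Tu^2/8$. We have shown that
\begin{equation}\label{eq:dich}
\E_PW\ge c\,\Gamma\qquad\text{or}\qquad\E_QW'\ge cT\epsilon^2 .
\end{equation}

\emph{Steady-state regret.} Take $\epsilon=\epsilon_0\min\{(H/T)^{2/7},T^{-1/4}\}$. Then
\[
\Gamma=T\epsilon^2=\epsilon_0^2\min\{H^{4/7}T^{3/7},\sqrt T\}.
\]
The first claim follows from~\eqref{eq:gaps} and~\eqref{eq:dich}.

\emph{Exact regret.} Take $\epsilon=C_5\max\{1/H,T^{-1/4}\}$ for a large constant $C_5\ge1$. Since $T\ge H^2$, we have $\epsilon\le\epsilon_0$ once $H_0$ is large enough. For this choice, $\Gamma=\epsilon^{-2}\le T\epsilon^2$.

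In both instances $\|\rho^k-\rho^*\|_1\le2(|x_k-\rho_2^*|+v_k)$. Insert this and~\eqref{eq:gaps} into~\eqref{eq:ersr}. For $H\ge H_0$ the net coefficient of $v_k$ is positive, so those terms can be dropped. Under $P$, the term $2Lx_k$ is at most half of $cH\epsilon x_k$ when $C_5$ is large. Under $Q$, use $2L|x_k-u|\le\frac c2H(x_k-u)^2+C/H$. The result is
\[
ER_P^T\ge c\,\E_PW-C,\qquad ER_Q^T\ge c\,\E_QW'-CT/H^2-C,
\]
with constants that do not depend on $C_5$. Since $T/H^2\le T\epsilon^2/C_5^2$, for large $C_5$ the dichotomy~\eqref{eq:dich} makes one of these regrets at least $c\epsilon^{-2}-C$. Finally, $\epsilon^{-2}=C_5^{-2}\min\{H^2,\sqrt T\}\ge C_5^{-2}H_0$, so increasing $H_0$ absorbs the additive constant.
\end{proof}

The hard instance for general policies is different. Two pages compete for a leftover budget so small that crawling either of them optimally reveals almost nothing.

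\begin{thm}\label{thm:lowgeneral}
Let $N\ge3$. There are weights $\zeta$, depending only on $N,K,a,b$, such that for $T\ge C$ every general policy satisfies $\sup_\xi OR^T\ge c(T/\ln^2T)^{2/3}$.
\end{thm}
\begin{proof}
Let $\zeta_3=1$, $\xi_3=b$ and $\zeta_1=\zeta_2=\bar\xi\phi_3'(K)\in[c,1]$. Any further pages have weight zero and rate $b$. Put
\[
r=a/\Lambda,\qquad\lambda_0=\phi_3'(K-r),\qquad\xi_0=\zeta_1/\lambda_0,\qquad\epsilon=(T\Lambda)^{-1/3}.
\]
Let $(\xi_1,\xi_2)=(\xi_0,\xi_0+\epsilon)$ under $P_1$, and swap these two rates under $P_2$. As $T\to\infty$ we have $\xi_0\to\bar\xi$. So for large $T$ both instances are admissible, $\xi_0-\epsilon\ge a+(b-a)/4$, and $\epsilon\le r\le K/2$. Note that $\epsilon rT=aR_T$ and $\epsilon^2\Lambda^2=1/R_T$.

Under $P_1$, we have $\mu_1=\lambda_0$ and $c\le\mu_2\le\lambda_0-c\epsilon$. Give rate $r$ to page 1 and rate $K-r$ to page 3. Since $e^{-\xi_0/r}\le1/T$, inequality~\eqref{eq:opt} shows that
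\[
U^{\rm opt}\ge T\phi_3(K-r)+\lambda_0rT-C .
\]
For the learner, put $x=(M_1+M_2)/T$ and $V=\sum_{i\le2}\sum_le^{-\xi_iw_{i,l}}$. The budget gives $M_3/T\le K-x$, so by~\eqref{eq:general},
\[
U\le\E_{P_1}\big[T\phi_3(K-x)+\lambda_0xT-c\epsilon M_2-cV\big].
\]
Let $D(x)=\phi_3(K-r)+\lambda_0(r-x)-\phi_3(K-x)$. Subtracting the last two displays gives
\[
OR_{P_1}^T\ge\E_{P_1}\big[TD(x)+c\epsilon M_2+cV\big]-C .
\]
By concavity, $D\ge0$. If $x\le r/2$, then $D(x)\ge cr^2\ge c\epsilon r$, because $-\phi_3''\ge c$ on $[K/2,K]$. If $x>r/2$ and $M_2\ge M_1$, then $M_2\ge rT/4$. Therefore
\begin{equation}\label{eq:orlow}
OR_{P_1}^T\ge cR_T\,P_1(M_2\ge M_1)+c\,\E_{P_1}V-C .
\end{equation}
By symmetry, $OR_{P_2}^T\ge cR_T\,P_2(M_1\ge M_2)-C$.

Now apply Lemma~\ref{lem:kl} with $h_1=h_2=\epsilon$. If $w\le\Lambda/a$, then $\epsilon w\le C$, so $(1+w)^2e^{-(\xi_i-\epsilon)w}\le C\Lambda^2e^{-\xi_iw}$. If $w>\Lambda/a$, the same quantity is at most $Ce^{-aw}\le C/T$, and there are at most $KT$ such terms. Hence
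\[
\KL(P_1\|P_2)\le C\epsilon^2\Lambda^2\big(\E_{P_1}V+1\big)=C\big(\E_{P_1}V+1\big)/R_T .
\]
If this divergence is at least $1/2$, then $\E_{P_1}V\ge cR_T-1$, and~\eqref{eq:orlow} proves the theorem. Otherwise Pinsker's inequality gives $P_1(M_2\ge M_1)+P_2(M_1\ge M_2)\ge1/2$. One of the two regrets is then at least $cR_T-C$.
\end{proof}

Combining the upper and lower bounds gives the minimax rates.

\begin{cor}
Fix $N,K,a,b$. Consider the worst case over $(\zeta,\xi)$, for the best policy that knows $\zeta$.
\begin{enumerate}
\item[(a)] For $1\le H\le\sqrt T$, the minimax value of $SR^T$ is $\Theta(\min\{H^{4/7}T^{3/7},\sqrt T\})$.
\item[(b)] For $H_0\le H\le\sqrt T$, the minimax value of $ER^T$ lies between $c\min\{H^2,\sqrt T\}$ and $C\min\{H^2\ln T,\sqrt T\}$.
\item[(c)] For $N\ge3$, the minimax value of $OR^T$ is $\Theta((T/\ln^2T)^{2/3})$.
\end{enumerate}
In particular, for phases of length $H=\Theta(\ln T)$, the minimax exact regret is $O(\ln^3T)$ and the minimax steady-state regret is $\Theta(T^{3/7}\ln^{4/7}T)$. The $\sqrt T$ bound of~\cite{upadhyay} is not tight for either.
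\end{cor}

\section{Conclusion/Future Work}
We determined how the regret of learning to crawl grows with the horizon. Short phases beat $\sqrt T$ for two separate reasons. Steady-state scoring charges little for a quick follow-up crawl, which gives the exponent $3/7$. Exact scoring rewards the use of page ages, which the Poisson benchmark ignores. When both the learner and the benchmark are unrestricted, neither advantage remains, and the regret is of order $(T/\ln^2T)^{2/3}$.

Our three upper bounds use different policies, and we have not evaluated them experimentally. We have also not optimized the dependence on $N$, $K$ and $[a,b]$, which matters for large crawlers. The logarithmic gap for exact regret remains open, as does the optimal-schedule regret with exactly two pages.

\end{document}
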